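# A Decomposition Algorithm with Orthogonal Localized Orbitals: Energy Bounds without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the variational problem behind the multilevel domain decomposition method for electronic structure: minimize the energy of $N$ exactly orthonormal orbitals, each supported in one subdomain. The Hamiltonian is any real symmetric matrix, and no site belongs to more than two subdomains. We prove that the minimum exceeds the exact ground state energy by at most an absolute constant times the Dirichlet energy of any subordinate partition of unity. No spectral gap, periodicity, or bound on the density of states is assumed.

In exact arithmetic, the bound is met by a scalar search for the Fermi level followed by one pass of local matrix factorizations. For finite range Hamiltonians with bounded off-diagonal row sums, and suitable subdomains of size $L$, the error per site is $O(L^{-2})$ on a chain, which is optimal. In higher dimensions it is $O(L^{-2}\log L)$, which is optimal up to the logarithm. In contrast, a strict local minimizer can have an error of order $L^{-1}$. The absolute constants are not computed.

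**Key-words:** orthogonality constraints, domain decomposition method, electronic structure calculations, linear scaling, almost commuting matrices

## 1 Introduction

The multilevel domain decomposition (MDD) method of Barrault, Bencteux, Cancès, Hager and Le Bris [1, 2] represents an electronic ground state by exactly orthonormal orbitals confined to overlapping subdomains. On long polymer chains its cost is observed to be linear in the number of atoms. The analysis in [3] treats a model with two subdomains and one orbital in each. It shows that, near nondegenerate global minimizers, a subsequence of the iterates approaches a stationary point.

Linear scaling rests on two further questions. How much energy is lost by imposing orthogonality and localization together? Can a point of that accuracy be found by local computations? In this paper we bound the loss for an arbitrary Hamiltonian, and we give an algorithm that meets the bound.

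Let $H$ be a real symmetric $n$ by $n$ matrix, whose indices we call sites. For an integer $0\le N\le n$, the ground state energy is the sum of the $N$ smallest eigenvalues:
$$
E(N)=\min\{\operatorname{Tr}(HD):0\le D\le I,\ \operatorname{Tr}D=N\}.
$$
Given sets of sites $\Omega_1,\dots,\Omega_p$, we consider the problem
$$
\min\sum_{i=1}^p\operatorname{Tr}(C_i^{\mathsf T}HC_i)\quad\text{subject to}\quad C_i^{\mathsf T}C_i=I,\quad C_i^{\mathsf T}C_j=0\ (i\ne j),\quad\sum_i m_i=N.\tag{1}
$$
Here $C_i$ has $m_i$ columns, all supported in $\Omega_i$, and the $m_i$ are among the unknowns. We assume throughout:

**(A)** *Every site belongs to either one or two subdomains.*

The chains of [1] satisfy (A). A partition of unity is a family $u=(u_1,\dots,u_p)$ of nonnegative functions on the sites, with $\sum_iu_i=1$ and $u_i=0$ outside $\Omega_i$. Its Dirichlet energy is
$$
\mathcal D(u)=\sum_{x,y}|H_{xy}|\,\|u(x)-u(y)\|^2.
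$$
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. Functions on the sites are identified with diagonal matrices. The letter $C$ denotes absolute constants.

The algorithm divides each nonempty overlap $\Omega_{ij}=\Omega_i\cap\Omega_j$ between its two subdomains. The division is given by the eigenspaces of a *reflection*, that is, a real symmetric matrix $\sigma$ with $\sigma^2=I$. Let $\operatorname{clip}(s)$ be the point of $[-1,1]$ nearest to $s$. For $i<j$, define
$$
f_i=\cos\big(2\pi\min\{1-u_i,\tfrac14\}\big),\quad f_{ij}=\sin\big(2\pi\min\{u_i,u_j,\tfrac14\}\big),\quad \chi_{ij}=\operatorname{clip}(2u_i-2u_j)\big|_{\Omega_{ij}}.
$$
Let $a$ run over the indices $i$ and $ij$. By (A), $\sum_af_a^2=1$. We regard
$$
K_a(\mu)=f_a(H-\mu I)f_a
$$
as a matrix on $\mathbb R^{\Omega_a}$, and we set
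$$
\Phi(\mu)=\mu N+\sum_a\big(\text{sum of the negative eigenvalues of }K_a(\mu)\big).
$$
Section 3 associates a reflection $\mathcal R(K,\chi)$ with any pair of real symmetric matrices for which $\|\chi\|\le1$. The algorithm is stated in Figure 1.

> **Fermi level.** Choose a maximizer $\mu$ of the concave function $\Phi$.
>
> **Interface step.** On each overlap, with $i<j$, compute $\sigma_{ij}=\mathcal R(K_{ij}(\mu),\chi_{ij})$ and set $\sigma_{ji}=-\sigma_{ij}$.
>
> **Local step.** Let $V_i$ be spanned by the sites that belong only to $\Omega_i$ and by the spaces $\ker(\sigma_{ij}-I)\subset\mathbb R^{\Omega_{ij}}$, $j\ne i$. Diagonalize the compression of $H$ to $V_i$.
>
> **Selection.** Among the $n$ eigenvectors so obtained, keep the $N$ with the smallest eigenvalues.

Figure 1: The decomposition algorithm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every real symmetric $H$, every decomposition satisfying (A), every partition of unity $u$, and every $N$, the algorithm of Figure 1 returns a feasible point of (1) whose energy is at most*
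$$
E(N)+C\,\mathcal D(u).
$$

Since the minimum in (1) is at least $E(N)$, the returned point is also within $C\mathcal D(u)$ of the global minimum of this nonconvex problem.

**Corollary 1.** *Suppose that the sites have positions $r_x\in\mathbb R^d$, that $H_{xy}=0$ when $\|r_x-r_y\|>1$, and that $\sum_{y\ne x}|H_{xy}|\le h$ for all $x$. For each $L\ge2$ there are subdomains satisfying (A), each contained in a cube of side $2L$, and a partition of unity such that, for every $N$, the energy error of the algorithm divided by $n$ is at most*
$$
\frac{Ch}{L^2}\quad(d=1),\qquad\qquad\frac{Cd^2h\log L}{L^2}\quad(d\ge2).
$$

Both statements are proved in Section 4. They rest on a result for two blocks. Call $\gamma$ a *ground state* of $K$ if it minimizes $\operatorname{Tr}(K\gamma)$ subject to $0\le\gamma\le I$.

**Theorem 2.** *Let $K$ and $\chi$ be real symmetric matrices with $\|\chi\|\le1$. The reflection $\sigma=\mathcal R(K,\chi)$ satisfies $\sigma v=\pm v$ whenever $\chi v=\pm v$, and*
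$$
\operatorname{Tr}(K\sigma\gamma\sigma)-\operatorname{Tr}(K\gamma)\le C\,\big\|[\chi,[\chi,K]]\big\|_1
$$
*for every ground state $\gamma$ of $K$.*

The standard justifications of linear scaling use exponential decay of the density matrix, which is derived from a spectral gap or a positive temperature [4, 5]. For metals at zero temperature there are model-based estimates and numerical studies [16]. There are also rigorous tensor network approximations of particular periodic models [6].

For problem (1) with general $H$ and $N$, we know of no earlier bound better than $O(L^{-1})$ per site, which is obtained by deleting the couplings between disjoint subdomains. The IMS localization formula [8] gives the error $O(\mathcal D(u))$, but it produces a density matrix with fractional occupations, which is not feasible in (1). Theorem 1 shows that exact orthogonality can be added to this bound at the price of a constant factor.

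Two further lines of work are close to ours. The local cosine bases of Coifman and Meyer [7] turn smooth cutoffs into orthogonal projections by a spatial reflection, which suits the Laplacian. Lin's theorem on almost commuting matrices [14], in the sharp form of Kachkovskiy and Safarov [13], block diagonalizes a chain Hamiltonian up to $O(L^{-1})$ in norm. At a prescribed $N$, that norm estimate alone again gives $O(L^{-1})$ per site. We borrow several devices from the literature on Lin's theorem, as indicated below, but we do not use the theorem itself.

*Remark 1.* Suppose that each subdomain has at most $m$ sites, and count a factorization of order $m$ as $O(m^3)$ operations. An evaluation of $\Phi$ then costs $O(nm^2)$. The construction of $\mathcal R$ uses $O(m)$ factorizations, so the remaining steps cost $O(nm^3)$ in total. The algorithm is not the iteration of [1, 3], but any descent method for (1) started from its output keeps the bound of Theorem 1.

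Section 2 derives two inequalities from the optimality of a ground state. Section 3 constructs $\mathcal R$ and proves Theorem 2. Section 4 treats the full algorithm. Section 5 gives a lower bound and an example of a poor local minimizer.

## 2 Optimality conditions

For $W\ge0$ and a complex matrix $Y$ with any number of columns, put
$$
\|Y\|_W=\|W^{1/2}Y\|_F.
$$
Note that $\|YM\|_W\le\|Y\|_W\|M\|$. The difficulty is to control multiplication on the left. We say that a Hermitian matrix $B$ has *$W$-speed at most $c$* if
$$
|\operatorname{Tr}(Y^*[W,B]Y)|\le2c\,\|Y\|_W\|Y\|\quad\text{for all }Y.\tag{2}
$$
The least such $c$ is subadditive and homogeneous in $B$. It is unchanged when $B$ is conjugated by a unitary matrix commuting with $W$.

**Lemma 1.** *If $B$ has $W$-speed at most $c$, then for $s\in\mathbb R$ and $f\in C_c^\infty(\mathbb R)$,*
$$
\big|\,\|e^{isB}Y\|_W-\|Y\|_W\big|\le c|s|\,\|Y\|,\tag{3}
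$$
$$
\|f(B)Y\|_W\le C_f\big(\|Y\|_W+c\|Y\|\big),\tag{4}
$$
$$
\|BY\|_W\le C\big(\|B\|\,\|Y\|_W+c\|Y\|\big).\tag{5}
$$
*The constant $C_f$ depends only on $f$.*

*Proof.* By (2), the function $q(s)=\|e^{isB}Y\|_W^2$ satisfies $|q'|\le2c\|Y\|\sqrt q$. Hence $\sqrt{q+\eta}$ is $c\|Y\|$-Lipschitz for every $\eta>0$, which gives (3). Writing $f(B)=\int\hat f(s)e^{isB}\,ds$ gives (4). For (5), fix an $f$ with $f(s)=s$ on $[-1,1]$. If $B\ne0$, apply (4) to $B/\|B\|$, whose speed is at most $c/\|B\|$. $\square$

Now let $K$ and $\chi$ be as in Theorem 2. Let $P_-,P_0,P_+$ be the spectral projections of $K$ for its negative, zero and positive eigenvalues. Define
$$
K_\pm=\pm KP_\pm,\qquad T=K_++K_-,\qquad\kappa=\|[\chi,[\chi,K]]\|_1,
$$
$$
A=P_-\chi P_-+P_0\chi P_0+P_+\chi P_+.\tag{6}
$$
For Hermitian $0\le D\le I$, the excess of $\operatorname{Tr}(KD)$ over its minimum is
$$
\mathcal E(D)=\operatorname{Tr}(K_+D)+\operatorname{Tr}(K_-(I-D)).
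$$
Thus the ground states are the matrices with $P_-\le\gamma\le I-P_+$.

The first inequality below is a form of the Thomas–Reiche–Kuhn sum rule. The second uses the gauge twist from Bloch's argument on ground state currents.

**Proposition 1.** *We have $\|\chi-A\|_T\le\sqrt\kappa$, and $A$ has $T$-speed at most $\sqrt\kappa$.*

*Proof.* For $0\le D\le I$, let $\omega(s)=\mathcal E(e^{is\chi}De^{-is\chi})$. Then $\omega\ge0$ and $|\omega''|\le\kappa$, so
$$
0\le\omega(s)\le\omega(0)+s\omega'(0)+\tfrac12\kappa s^2,\qquad\omega'(0)^2\le2\kappa\,\omega(0).\tag{7}
$$

Take $D=I-P_+$. Then $\omega(0)=\omega'(0)=0$, and
$$
\|K_+^{1/2}e^{is\chi}(I-P_+)\|_F^2\le\tfrac12\kappa s^2.
$$
Dividing by $s^2$ and letting $s\to0$ gives $\|K_+^{1/2}\chi(I-P_+)\|_F^2\le\kappa/2$. In the same way, $D=P_-$ gives $\|K_-^{1/2}\chi(I-P_-)\|_F^2\le\kappa/2$. The sum of these two quantities is $\|\chi-A\|_T^2$.

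For the second assertion, we may assume $\|Y\|=1$. Take
$$
D=P_-+P_+YY^*P_+-P_-YY^*P_-.
$$
Then $0\le D\le I$ and $\omega(0)=\|Y\|_T^2$. Since $\operatorname{Tr}([K,\chi]P_-)=0$,
$$
\omega'(0)=i\operatorname{Tr}([K,\chi]D)=i\operatorname{Tr}(Y^*[T,A]Y).
$$
The last inequality in (7) now implies (2) with $c=\sqrt\kappa$. $\square$

## 3 The interface step

The reflection $\operatorname{sign}A$ maps ground states to ground states, but it does not have the required values where $\chi=\pm1$. Correcting these values is cheap if the reflection does not move small errors to much higher energies. We therefore first construct a substitute for $\operatorname{sign}A$ that is bounded in the seminorm $\|\cdot\|_T$, up to an additive term.

We set $\operatorname{sign}0=1$. The phrase "$M=\pm I$ on $\{\pm B\ge b\}$" means that $Mv=v$ on the spectral subspace of $B$ for $[b,\infty)$, and $Mv=-v$ on that for $(-\infty,-b]$. Since $|\operatorname{sign}s\mp1|\le2|s\mp1|$, every Hermitian $M$ satisfies
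$$
\|(\operatorname{sign}M\mp I)Y\|\le2\|(M\mp I)Y\|.\tag{8}
$$

Let $X,G$ be real symmetric contractions. The Takagi factorization [12] gives $X+iG=V\Sigma V^{\mathsf T}$, with $V$ unitary and $\Sigma\ge0$ diagonal. The symmetric unitary matrix $U=VV^{\mathsf T}$ satisfies $X+iG=U|X+iG|$. Define
$$
\widehat X+i\widehat G=q(U),\qquad q(z)=\frac{z}{\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}}.\tag{9}
$$
Since $q(U)$ is symmetric and normal, its real and imaginary parts $\widehat X$ and $\widehat G$ are commuting real symmetric contractions. This use of the polar factor follows Friis and Rørdam [10] and, in the real case, Loring and Sørensen [15].

**Lemma 2.** *For each $\varepsilon>0$ there is $\delta>0$, independent of the dimension, such that $\|[X,G]\|\le\delta$ implies*
$$
\|(\widehat X-X)\Pi\|+\|(\widehat G-G)\Pi\|\le\varepsilon
$$
*for the orthogonal projection $\Pi$ onto each of the four spaces $\ker(X\mp I)$, $\ker(G\mp I)$.*

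*Proof.* Otherwise there is a sequence of counterexamples whose commutators tend to zero. We may assume that they all concern the same one of the four spaces, say $\ker(X-I)$.

Pass to the $C^*$-algebra of bounded sequences modulo sequences tending to zero, and denote the classes by lower case letters. Then $(1-x)\pi=0$, the element $z=x+ig$ is normal, and $z=u|z|$ with $u$ unitary. Since $u|z|^2u^*=zz^*=|z|^2$, the elements $u$ and $|z|$ generate a commutative $C^*$-algebra. We view it as an algebra of continuous functions. It contains $x,g,\hat x,\hat g$.

At a point where $x=1$, we have $\max\{|x|,|g|\}=1$ and $u=z/|z|$, so $q(u)=z$. Thus $\hat x-x$ and $\hat g-g$ vanish on the zero set of $1-x$, and they are uniform limits of multiples of $1-x$. It follows that $(\hat x-x)\pi=(\hat g-g)\pi=0$, a contradiction. $\square$

For a real symmetric matrix $\Lambda$, let $J_k$ be its spectral projection for $[k-\frac12,k+\frac12)$, $k\in\mathbb Z$. We say that $M$ has *bandwidth* $b$ if $J_kMJ_l=0$ for $|k-l|>b$. In that case,
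$$
\|M\|\le(2b+1)\max_{k,l}\|J_kMJ_l\|.\tag{10}
$$
The next proof uses interlaced projections, in the manner of Davidson [9].

**Lemma 3.** *For each $\varepsilon>0$ there is $\delta>0$, independent of the dimension, with the following property. If $A,\Lambda$ are real symmetric, $\|A\|\le1$ and $\|[A,\Lambda]\|\le\delta$, then there is a reflection $S$ of bandwidth $1$ such that*
$$
\|(S\mp I)\Pi_\pm\|\le\varepsilon,
$$
*where $\Pi_\pm$ are the spectral projections for $\{\pm A\ge\frac14\}$.*

*Proof.* Write $M\approx M'$ when $\|M-M'\|$ tends to zero with $\delta$, uniformly in the matrices and in all indices.

Fix an even real Schwartz function $\rho$ with integral $1$, whose Fourier transform is supported in $[-1,1]$. Put
$$
M^\flat=\int\rho(v)\,e^{iv\Lambda}Me^{-iv\Lambda}\,dv.\tag{11}
$$
In an eigenbasis of $\Lambda$, this multiplies each entry by a fixed real even function of the eigenvalue difference. Hence $M^\flat$ has bandwidth $1$, and it is real symmetric when $M$ is. Also $\|M^\flat\|\le C\|M\|$ and $\|M-M^\flat\|\le C\|[M,\Lambda]\|$.

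Fix a smooth nondecreasing $g$ with $g(s)=\pm1$ for $\pm s\ge\frac12$, and let $G_k=g(\Lambda-kI)$. The Fourier representation of $g'$ gives $\|[A,G_k]\|\le C\delta$. By polynomial approximation, every fixed continuous function $f$ satisfies
$$
f(A)^\flat\approx f(A),\qquad[f(A),G_k]\approx0.
$$

Let $X=\operatorname{clip}(8A)$, and apply (9) to $X,G_k$ to obtain $\widehat X_k,\widehat G_k$. Write $J_{>k}=\sum_{l>k}J_l$, and define $J_{<k}$ similarly. On the ranges of these two projections, $G_k$ equals $I$ and $-I$ respectively. Lemma 2 and (8) therefore give
$$
\widehat X_k\approx X+\Delta_k,\qquad\text{where }\Delta_k=J_k(\widehat X_k-X)J_k,
$$
$$
\operatorname{sign}\widehat G_k\approx R_k:=J_{>k}-J_{<k}+J_k(\operatorname{sign}\widehat G_k)J_k.
$$
In particular $R_k^2\approx I$, so $\operatorname{sign}R_k\approx\operatorname{sign}\widehat G_k$. Since $\widehat X_k$ and $\widehat G_k$ commute, the projection $F_k=\frac12(I+\operatorname{sign}R_k)$ satisfies
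$$
J_{>k}\le F_k\le J_k+J_{>k},\qquad[F_k,X+\Delta_k]\approx0.
$$

Set $\Delta=\sum_k\Delta_k$ and $Z=X^\flat+\Delta$. Then $\|\Delta\|\le2$, and $Z$ has bandwidth $1$. For $l\ne k$, the projection $F_k$ commutes with $\Delta_l$. Hence $[F_k,Z]\approx0$.

The projections $Q_k=F_k-F_{k+1}$ are mutually orthogonal, sum to $I$, and satisfy $Q_k\le J_k+J_{k+1}$. Thus $Q_kZQ_l=0$ when $|k-l|>2$. For $k<l$, we have $Q_kZQ_l=Q_k(I-F_l)ZF_lQ_l\approx0$. The analogue of (10) for the $Q_k$ yields
$$
Z':=\sum_kQ_kZQ_k\approx Z.
$$
Define $S=\operatorname{sign}Z'$. This reflection commutes with every $Q_k$, so it has bandwidth $1$.

Let $\theta$ be a fixed continuous function that vanishes on $(-\infty,\frac18]$ and equals $1$ on $[\frac14,\infty)$. The range of $\theta(A)$ lies in $\ker(X-I)$. By Lemma 2,
$$
J_k\Delta\,\theta(A)^\flat\approx\Delta_k\theta(A)\approx(\widehat X_k-X)\theta(A)\approx0.
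$$
Since $\Delta\,\theta(A)^\flat$ has bandwidth $1$, (10) gives $\Delta\,\theta(A)\approx0$. Consequently,
$$
(Z'-I)\theta(A)\approx(X-I)\theta(A)=0.
$$
By (8), $(S-I)\Pi_+\approx0$. The argument for $\Pi_-$ is the same. $\square$

To obtain exact boundary values, we use a gluing formula of the kind employed in [13]. Fix a smooth even function $\beta$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put $\alpha(s)=(1-\beta(s)^2)\operatorname{sign}s$. For real symmetric $B,S$, define
$$
\Gamma(B,S)=\alpha(B)+\beta(B)S\beta(B).
$$
The definition gives three properties:

- **(G1)** $\Gamma(B,S)=\pm I$ on $\{\pm B\ge1\}$.
- **(G2)** If $S=\pm I$ on $\{\pm B\ge\frac12\}$, then $\Gamma(B,S)=S$.
- **(G3)** If $\|S\|\le1$, then $\|\Gamma(B,S)\|\le1$.

We only use $\|B\|\le2$, so both $\alpha$ and $\beta$ may be treated as fixed functions in $C_c^\infty(\mathbb R)$.

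**Proposition 2.** *Let $T>0$ and $A$ be real symmetric. Suppose that $\|A\|\le1$ and that $A$ has $T$-speed at most $c$. Then there is a reflection $\sigma_0$ with $\sigma_0=\pm I$ on $\{\pm A\ge\frac12\}$ and*
$$
\|\sigma_0Y\|_T\le C\big(\|Y\|_T+c\|Y\|\big)\quad\text{for all }Y.\tag{12}
$$

*Proof.* Let $0<\delta\le\varepsilon\le1$ be as in Lemma 3. Until these numbers are fixed at the end of the proof, the constants do not depend on them.

*Smoothing the weight.* Define
$$
W=\frac\delta2\int e^{-\delta|s|}\,e^{-isA}Te^{isA}\,ds,\qquad\Lambda=\log W.
$$
In a real eigenbasis of $A$, with eigenvalues $a_k$, we have $W_{kl}=\delta^2T_{kl}/(\delta^2+(a_k-a_l)^2)$. The matrix $W$ is real and positive definite.

The quantity $\|Y\|_W^2$ is the average of $\|e^{isA}Y\|_T^2$ for a probability density with second moment $2/\delta^2$. By (3) and Minkowski's inequality,
$$
\big|\,\|Y\|_W-\|Y\|_T\big|\le(2c/\delta)\|Y\|.\tag{13}
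$$
Averaging (2) and using the Cauchy–Schwarz inequality shows that $A$ has $W$-speed at most $c$.

A shift of the integration variable gives
$$
e^{-\delta|s|}W\le e^{-isA}We^{isA}\le e^{\delta|s|}W.
$$
The logarithm is operator monotone, so $\|e^{-isA}\Lambda e^{isA}-\Lambda\|\le\delta|s|$. Hence $\|[A,\Lambda]\|\le\delta$. Let $S$ be the reflection of Lemma 3.

*A weighted matrix norm.* Define
$$
\nu(Y)=\|Y\|_W+\frac c\delta\|Y\|,\qquad\|M\|_\nu=\sup_{Y\ne0}\frac{\nu(MY)}{\nu(Y)}.
$$
The norm $\|\cdot\|_\nu$ is submultiplicative. It dominates the spectral radius, so $\|M\|\le\|M\|_\nu$ for Hermitian $M$. Conversely, applying (10) to $W^{1/2}MW^{-1/2}$ gives
$$
\|M\|_\nu\le C\|M\|\quad\text{if }M\text{ has bandwidth }3.\tag{14}
$$

Let $A_v=e^{iv\Lambda}Ae^{-iv\Lambda}$. This matrix has $W$-speed at most $c$, so (3) gives
$$
\|e^{isA_v}\|_\nu\le1+\delta|s|\le1+|s|.
$$
The difference $A-A_v$ has $W$-speed at most $2c$ and norm at most $\delta|v|$. By (5),
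$$
\|A-A_v\|_\nu\le C\delta(1+|v|).
$$
We now use Duhamel's formula
$$
e^{isA}-e^{isB}=i\int_0^se^{itA}(A-B)e^{i(s-t)B}\,dt.\tag{15}
$$
With $B=A_v$, it gives $\|e^{isA}-e^{isA_v}\|_\nu\le C\delta(1+|v|)(1+|s|)^3$. For $f\in C_c^\infty(\mathbb R)$, we integrate against $\hat f(s)$ and $\rho(v)$ to obtain
$$
\|f(A)\|_\nu\le C_f,\qquad\|f(A)-f(A)^\flat\|_\nu\le C_f\,\delta.\tag{16}
$$

*Correcting the boundary values.* Put
$$
S'=\Gamma(2A,S),\qquad S''=\alpha(2A)^\flat+\beta(2A)^\flat\,S\,\beta(2A)^\flat.
$$
By (14) and (16), $\|S\|_\nu\le C$ and
$$
\|S'-S''\|\le\|S'-S''\|_\nu\le C\delta.
$$
Let $\Pi_0=I-\Pi_+-\Pi_-$ and $S^\circ=\Pi_+-\Pi_-+\Pi_0S\Pi_0$. Lemma 3 gives $\|S-S^\circ\|\le4\varepsilon$, while (G2) gives $\Gamma(2A,S^\circ)=S^\circ$. Therefore $\|S'-S\|\le8\varepsilon$, and $\|S''-S\|\le C\varepsilon$.

The matrix $S''-S$ has bandwidth $3$. By (14), we conclude that $\|S'-S\|_\nu\le C\varepsilon$. Since $S^2=I$, also $\|I-S'^2\|_\nu\le C\varepsilon$.

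Fix $\varepsilon$ so that this last bound is at most $\frac12$, and fix a corresponding $\delta$. Both are absolute constants. Define
$$
\sigma_0=\operatorname{sign}S'=S'\big(I-(I-S'^2)\big)^{-1/2}.
$$
The binomial series gives $\|\sigma_0\|_\nu\le C$. Together with (13), this proves (12). The boundary values follow from (G1). $\square$

We can now define $\mathcal R(K,\chi)$. Let $T$, $A$ and $\kappa$ be as in Section 2. Both $T$ and $A$ preserve the ranges of $P_-,P_0,P_+$. On the ranges of $P_\pm$, Proposition 1 allows us to apply Proposition 2 with $c=\sqrt\kappa$. On the range of $P_0$, where $T=0$, we take $\operatorname{sign}A$.

The direct sum $\sigma_0$ of these three reflections commutes with $P_\pm$, equals $\pm I$ on $\{\pm A\ge\frac12\}$, and satisfies (12) with $c=\sqrt\kappa$. We set
$$
\tau=\Gamma(\chi,\sigma_0),\qquad\mathcal R(K,\chi)=\operatorname{sign}\tau.
$$
In Lemma 3, only indices with $J_k\ne0$ require a computation. For matrices of order $m$, the construction therefore uses $O(m)$ spectral or Takagi factorizations.

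*Proof of Theorem 2.* By (G1), $\sigma=\operatorname{sign}\tau$ has the required boundary values.

Call a matrix $M$ *small* if $\|M\|\le C$ and $\|M\|_T\le C\sqrt\kappa$. Smallness is preserved by right multiplication by a contraction. By (4) and (12), it is also preserved by left multiplication by $\beta(A)$ or $\sigma_0$.

Apply (15) with $B=\chi$. By Proposition 1 and (3),
$$
\|e^{isA}-e^{is\chi}\|_T\le\sqrt\kappa\,(|s|+s^2).
$$
Hence $\alpha(\chi)-\alpha(A)$ and $\beta(\chi)-\beta(A)$ are small. By (G2), $\sigma_0=\Gamma(A,\sigma_0)$, and so
$$
\tau-\sigma_0=\big(\alpha(\chi)-\alpha(A)\big)+\big(\beta(\chi)-\beta(A)\big)\sigma_0\beta(\chi)+\beta(A)\sigma_0\big(\beta(\chi)-\beta(A)\big)
$$
is small. By (G3), $\|\tau\|\le1$. The identities
$$
I-\tau^2=\sigma_0(\sigma_0-\tau)+(\sigma_0-\tau)\tau,\qquad\sigma-\tau=(I-\tau^2)\,\sigma\,(I+|\tau|)^{-1}
$$
show that $\sigma-\tau$ is small. Thus $\sigma-\sigma_0$ is small.

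If $\gamma$ is a ground state, then $K_+^{1/2}\sigma_0\gamma^{1/2}=0$ and $K_-^{1/2}\sigma_0(I-\gamma)^{1/2}=0$. It follows that
$$
\mathcal E(\sigma\gamma\sigma)=\|K_+^{1/2}(\sigma-\sigma_0)\gamma^{1/2}\|_F^2+\|K_-^{1/2}(\sigma-\sigma_0)(I-\gamma)^{1/2}\|_F^2\le\|\sigma-\sigma_0\|_T^2\le C\kappa.\qquad\square
$$

## 4 Analysis of the decomposition algorithm

We prove Theorem 1 by building a trial density matrix that preserves every $V_i$. Step 1 reduces the theorem to this task. Steps 2 and 3 choose local ground states and bound their total energy. Step 4 makes them compatible with the reflections.

**Step 1. Feasibility.**

By (A), distinct overlaps are disjoint. Each $\mathbb R^{\Omega_{ij}}$ is the orthogonal sum of the two eigenspaces of $\sigma_{ij}$. Hence $\mathbb R^n$ is the orthogonal sum of the spaces $V_i\subset\mathbb R^{\Omega_i}$, and the returned point is feasible.

Its energy is the sum of the $N$ smallest eigenvalues of $H_V$, the direct sum of the compressions of $H$ to the $V_i$. If $D$ preserves every $V_i$, then $\operatorname{Tr}(H_VD)=\operatorname{Tr}(HD)$. It therefore suffices to find such a $D$ with
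$$
0\le D\le I,\qquad\operatorname{Tr}D=N,\qquad\operatorname{Tr}(HD)\le E(N)+C\mathcal D(u).\tag{17}
$$

**Step 2. The Fermi level.**

As in the divide and conquer method [17], one multiplier couples the local problems:
$$
\Phi(\mu)=\min_{0\le\gamma_a\le I}\Big\{\sum_a\operatorname{Tr}(f_aHf_a\gamma_a)+\mu\Big(N-\sum_a\operatorname{Tr}(f_a^2\gamma_a)\Big)\Big\}.
$$
This function is concave. Its slope is $N$ for $\mu<-\|H\|$ and $N-n$ for $\mu>\|H\|$, so it has a maximizer.

Its one-sided derivatives are the extreme values of $N-\sum_a\operatorname{Tr}(f_a^2\gamma_a)$ over the convex set of minimizing families. At a maximizer $\mu$, we can therefore choose ground states $\gamma_a$ of $K_a=K_a(\mu)$ with
$$
\sum_a\operatorname{Tr}(f_a^2\gamma_a)=N.\tag{18}
$$

**Step 3. The localization error.**

Since $\sum_af_a^2=1$, we have the IMS formula
$$
\Big(\sum_af_aHf_a-H\Big)_{xy}=-\tfrac12H_{xy}\sum_a\big(f_a(x)-f_a(y)\big)^2.
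$$
At most four terms in the last sum are nonzero, and each is at most $4\pi^2\|u(x)-u(y)\|^2$.

Let $P$ be a minimizer in the definition of $E(N)$. Its entries have modulus at most $1$, and its restriction to $\Omega_a$ is a competitor for $\gamma_a$. Therefore
$$
\sum_a\operatorname{Tr}(K_a\gamma_a)\le\sum_a\operatorname{Tr}\big(f_a(H-\mu I)f_aP\big)\le E(N)-\mu N+8\pi^2\mathcal D(u).\tag{19}
$$

**Step 4. The trial density matrix.**

Define
$$
\bar\gamma_i=\gamma_i,\qquad\bar\gamma_{ij}=\tfrac12(\gamma_{ij}+\sigma_{ij}\gamma_{ij}\sigma_{ij}),\qquad D=\sum_af_a\bar\gamma_af_a.
$$
Clearly $0\le D\le I$.

On $\Omega_{ij}$, the function $f_{ij}$ equals $1$ wherever $|\chi_{ij}|<1$. At every other site, the coordinate vector is an eigenvector of $\sigma_{ij}$, by Theorem 2. Hence $f_{ij}$ commutes with $\sigma_{ij}$. By (18), $\operatorname{Tr}D=N$.

The term $f_{ij}\bar\gamma_{ij}f_{ij}$ is supported on $\Omega_{ij}$ and commutes with $\sigma_{ij}$, so it preserves every $V_k$. The term $f_i\gamma_if_i$ is supported on sites where $u_i>\frac34$, whose coordinate vectors lie in $V_i$. Thus $D$ preserves every $V_k$.

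The trace norm is at most the sum of the moduli of the entries. Since the overlaps are disjoint,
$$
\sum_{i<j}\big\|[\chi_{ij},[\chi_{ij},K_{ij}]]\big\|_1\le\sum_{i<j}\ \sum_{x,y\in\Omega_{ij}}|H_{xy}|\big(\chi_{ij}(x)-\chi_{ij}(y)\big)^2\le8\,\mathcal D(u).
$$
Theorem 2 and (19) now give
$$
\operatorname{Tr}(HD)-\mu N=\sum_a\operatorname{Tr}(K_a\bar\gamma_a)\le E(N)-\mu N+C\mathcal D(u).
$$
This proves (17), and with it Theorem 1. $\square$

*Proof of Corollary 1.* Tile $\mathbb R^d$ by a grid of cubes of side $L$. For a point $r$ and each coordinate direction, take the distance from $r$ to the nearest grid hyperplane perpendicular to that direction. Let $b_1\le b_2$ be the two smallest of these $d$ numbers. When $d=1$, put $b_2=L/2$.

Where $b_2>0$, give the weight $\frac12(1+b_1/b_2)$ to the cube containing $r$, and the weight $\frac12(1-b_1/b_2)$ to the cube across the nearest face. On a face the two weights agree. The nearest face is ambiguous only when $b_1=b_2$, and then the second weight vanishes. We obtain a continuous partition of unity on $\{b_2>0\}$, with local Lipschitz constant at most $2/b_2$.

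For almost every translate of the grid, $b_2(r_x)>0$ at all sites. Let $\Omega_i$ consist of the sites at which cube $i$ has positive weight. Then (A) holds, and $\Omega_i$ lies in a cube of side $2L$.

If $\|r_x-r_y\|\le1$ and $b_2(r_x)\ge2$, then $b_2\ge b_2(r_x)/2$ on the segment joining the two points. Also, $\|u(x)-u(y)\|^2\le2$ always. Hence
$$
\mathcal D(u)\le16h\sum_x\max\{b_2(r_x),2\}^{-2}.
$$
For $d=1$, this is at most $64hn/L^2$.

For $d\ge2$, translate the grid uniformly at random. The probability that $b_2(r_x)\le t$ is at most $2d^2t^2/L^2$. The mean of each summand is therefore at most
$$
\int_2^\infty2t^{-3}\min\{1,2d^2t^2/L^2\}\,dt\le\frac{Cd^2\log L}{L^2}.
$$
Some translate has $\mathcal D(u)$ no larger than its mean, and Theorem 1 applies. $\square$

## 5 Examples

Throughout this section, $H$ is the uniform chain: $H_{x,x+1}=H_{x+1,x}=-1$, and all other entries vanish. We take $n$ even and $N=n/2$. Summing the negative eigenvalues $-2\cos(k\pi/(n+1))$ gives
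$$
E(n/2)=1-\frac1{\sin\big(\pi/(2n+2)\big)}\le1-\frac{2n}\pi.\tag{20}
$$

The first example shows that the exponent in Corollary 1 cannot be improved, even if fractional occupations are allowed.

**Proposition 3.** *Let $\ell\ge1$. If $D$ is real symmetric, $0\le D\le I$, and $D_{xy}=0$ for $|x-y|>\ell$, then*
$$
\operatorname{Tr}(HD)-E(n/2)\ge\frac{n}{36\pi\ell^2}-1.
$$

*Proof.* The trigonometric polynomial $q(\theta)=n^{-1}\sum_{x,y}D_{xy}e^{i(x-y)\theta}$ has degree at most $\ell$ and takes values in $[0,1]$. Moreover,
$$
\operatorname{Tr}(HD)=-\frac n\pi\int_{-\pi}^\pi q\cos\theta\,d\theta=-\frac{2n}\pi+\frac n\pi\int_{-\pi}^\pi|\cos\theta|\,\big|q-\mathbf 1_{\{\cos\theta>0\}}\big|\,d\theta.
$$
Bernstein's inequality, applied to $q-\frac12$, gives $|q'|\le\ell/2$. Hence $|q-\mathbf 1_{\{\cos\theta>0\}}|\ge\frac14$ on one of the two intervals of length $1/(2\ell)$ adjacent to $\pi/2$. The integral of $|\cos\theta|$ over that interval is at least $1/(9\ell^2)$. Now use (20). $\square$

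In higher dimensions, take parallel uncoupled chains and apply Proposition 3 to the restriction of $D$ to each. The same lower bound per site follows.

Poor local minima are a known difficulty for localized orbitals [11]. The second example shows that they occur in (1), so stationarity alone cannot imply the bound of Theorem 1.

**Proposition 4.** *Divide the chain into $2k$ consecutive cells of $L$ sites, and let $\Omega_i$ be the union of cells $i$ and $i+1$. The algorithm of Figure 1, with piecewise linear $u$, has error at most $Cn/L^2$. On the other hand, among the feasible projections $D=\sum_iC_iC_i^{\mathsf T}$ there is a strict local minimizer with error at least $n/(8L)-1$.*

*Proof.* The first assertion follows from Theorem 1.

For the second, let $D^\circ$ be the direct sum of the negative spectral projections of $H$ restricted to the disjoint sets $\Omega_1,\Omega_3,\dots,\Omega_{2k-1}$. This projection is feasible. We use block notation with respect to the cells.

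We claim that $D^\circ_{i+1,i}$ is invertible for odd $i$. If $v$ lies in its kernel, then both $D^\circ v$ and $v-D^\circ v$ vanish on cell $i+1$. Each is a combination $\sum_ja_j\psi_j$ of $L$ eigenvectors of the chain on $\Omega_i$, with distinct eigenvalues $\lambda_j$. Apply the powers $0,\dots,L-1$ of that chain matrix and evaluate at its last site $x$. This gives
$$
\sum_ja_j\lambda_j^s\psi_j(x)=0,\qquad0\le s<L.
$$
Since $\psi_j(x)\ne0$, this Vandermonde system forces all $a_j$ to vanish. Hence $v=0$.

Every feasible $D$ is a block tridiagonal projection, so $D_{i,i+1}D_{i+1,i+2}=0$. If $D$ is close to $D^\circ$, the first factor is invertible for odd $i$, and the second must vanish. Thus $D$ is block diagonal with respect to $\Omega_1,\Omega_3,\dots$. Among such matrices, $D^\circ$ is the unique minimizer.

Finally, $1/\sin t\le1/t+0.1$ for $0<t\le\pi/6$. Applying the formula in (20) to the $k$ pieces gives
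$$
\operatorname{Tr}(HD^\circ)\ge-\frac{2n}\pi+k\Big(0.9-\frac2\pi\Big)\ge-\frac{2n}\pi+\frac n{8L}.
$$
Comparison with (20) completes the proof. $\square$

## 6 Conclusions

When subdomains overlap only in pairs, exactly orthonormal localized orbitals satisfy the IMS energy bound up to an absolute constant. This holds for every real symmetric Hamiltonian and every number of electrons. Once the Fermi level is chosen, such orbitals are obtained by independent computations on the overlaps and subdomains. For a chain as in Corollary 1, an error $\eta$ per site can be reached with subdomains of length $O(\eta^{-1/2})$, whereas sharp cuts can require length of order $\eta^{-1}$.

The proof uses the optimality of the ground state in place of a spectral gap. Optimality limits how fast a smooth phase can raise the energy of any state. This allows each overlap to be divided without moving low energy errors to high energies.

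The results concern the energy of a fixed Hamiltonian in an orthonormal basis, in exact arithmetic. Self-consistent models are not treated, and convergence of the iteration in [1] is not asserted. The absolute constants, including the parameter $\delta$ used by $\mathcal R$, come from the compactness argument of Lemma 2. We have not evaluated them or tested the algorithm numerically. We also do not determine whether allowing triple overlaps removes the logarithm in Corollary 1.
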